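# A Newton Method for Polynomials with Exponential Modulus Reduction at Every Seed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalantari's Robust Newton Method lowers the modulus of a complex polynomial $p$ of degree $n$ by an amount that can be arbitrarily small, and its $O(1/\varepsilon^2)$ iteration bound allows it to stop near a critical point. We prove a multiplicative Modulus Reduction Theorem: from any seed $z_0$, a deterministic procedure with $O(n\log n)$ operations finds $z_1$ with $|p(z_1)|\le 2^{-n}|p(z_0)|$. Used as a safeguard for Newton's method, it gives an iteration that converges to a root from every seed, quadratically if that root is simple. We also show that the modulus and the distance to the nearest root can both be reduced by any factor $\varepsilon$ in $O(n\log n\log\log n+n\log\log(1/\varepsilon))$ operations. The best earlier bound known to us for such a reduction of the modulus is $O(n\log n\,\log(n+\log(1/\varepsilon)))$. Nothing is assumed about multiplicities or root separation. Operations are exact and include comparisons and real radicals. The constants are large, and bit complexity is not treated.

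**Keywords:** Complex Polynomial, Newton Method, Arithmetic Complexity, Root Clusters.

## 1 Introduction

For a complex polynomial $p(z)=a_nz^n+\cdots+a_0$ of degree $n\ge2$, Newton's method iterates the map
$$N_p(z)=z-\frac{p(z)}{p'(z)}.$$
A step costs $O(n)$ operations, and near a simple root it doubles the number of correct digits. From a good seed, accuracy $\varepsilon$ therefore costs $O(n\log\log(1/\varepsilon))$. From an arbitrary seed the orbit may hit a critical point, cycle, or approach a cluster of roots slowly. We ask how much extra work removes these difficulties.

A classical remedy is to force $|p|$ to decrease. The constructive proof of the Fundamental Theorem of Algebra by H. and M. Kneser [7] does so by a factor, close to one, that depends on the degree. The path-lifting methods of Shub and Smale [18] and of Kim, Martens and Sutherland [6] steer the value of $p$ to zero from suitable seeds.

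Kalantari [5] gives an explicit descent step at every point other than a root, the Robust Newton Method (RNM). Put $A(z)=\max_j|p^{(j)}(z)|/j!$. At a noncritical point RNM multiplies the Newton correction by $|p'(z)|^2/(9A(z)^2)$, and his Modulus Reduction Theorem gives
$$|p(z_1)|^2\le |p(z_0)|^2-\frac{|p(z_0)p'(z_0)|^2}{9A(z_0)^2}.\tag{1}$$
A companion estimate covers critical points. Computing $A(z)$ takes $O(n\log n)$ operations. After $O(1/\varepsilon^2)$ iterations, with a constant depending on $p$ and $z_0$, either $|p|\le\varepsilon$ or $|pp'|\le\varepsilon$. A modified RNM avoids critical points, but no iteration bound is given for it.

Faster guarantees come from general root finders. Renegar [16] obtained doubly logarithmic dependence on the accuracy. Neff and Reif [10] and Pan [14] made the cost nearly linear in $n$, the latter finding all roots to $b$ bits in $O(n\log^2n\,(\log^2n+\log b))$ operations. Cheaper refinement is available when an isolating disc is supplied [15]. For one root of an arbitrary polynomial, the best bound we know is Pan's $O(n\log n\log b)$ [13]. To guarantee a reduction of $|p|$ by a factor $\varepsilon$ in this way, $b$ must be of order at least $n+\log(1/\varepsilon)$ (Example 2). The resulting bound is $O(n\log^2n)$ even for $\varepsilon=1/2$.

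In this article we replace (1) by $|p(z_1)|\le2^{-n}|p(z_0)|$, at the same cost $O(n\log n)$. This saves a factor $\log n$ over the bound just described. For arbitrary $\varepsilon$, we show that the worst case exceeds the cost of Newton's method from a good seed by at most a constant factor and an additive $O(n\log n\log\log n)$. For $b\ge n$ this also improves the single-root bound of [13], by a factor of order at least $\log n/\log\log n$.

Several ingredients are known. Searching with Turán's test [19] and following the smaller of two clusters are in the tradition of [13, 16]. Contour sums and recursive splitting come from Delves and Lyness [3] and Schönhage [17]. Root squaring is used to compute Laurent coefficients by Bini, Fiorentino, Gemignani and Meini [1]. Moroz [9] uses local Taylor polynomials of low degree to find roots, with bounds depending on the condition number. Locating clusters from moments is Prony's idea, developed for zeros in [8].

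We add two things. First, the search for an isolated cluster can halve the *degree* at every stage, with no conditioning assumption (Lemma 3). Second, a sufficiently small cluster can quickly be made either much smaller or much better isolated (Lemma 7).

Section 2 defines the iteration and states the three theorems. Section 3 gives two examples. Section 4 proves the Modulus Reduction Theorem, and Section 5 proves the other two theorems. Section 6 discusses the cost model.

## 2 The Safeguarded Newton Iterate

Polynomials are given by their coefficients. An *operation* is an exact arithmetic operation on complex numbers, a conjugation, a comparison of reals, or the extraction of a $k$th root of a positive real. Such radicals already occur in Turán's test. Logarithms are to base 2, and inside $O(\cdot)$ each logarithm is taken to be at least 1. All algorithms are deterministic, and the implied constants in our bounds are absolute.

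Let $d(z)$ be the distance from $z$ to the nearest root of $p$.

**Theorem 1. (Modulus Reduction Theorem)** *Let $p$ have degree $n\ge2$, let $p(z_0)\neq0$, and let $0<\varepsilon<1$. A point $z_1$ with*
$$|p(z_1)|\le\varepsilon|p(z_0)|,\qquad |z_1-z_0|\le4d(z_0)\tag{2}$$
*can be computed in*
$$O\Big(n\log n\,\log\Big(2+\frac{\log(1/\varepsilon)}{n}\Big)\Big)$$
*operations. In particular, the factor $\varepsilon=2^{-n}$ costs $O(n\log n)$.*

Turán's test, recalled in Section 4, computes a number $t(z)$ with $d(z)\le t(z)\le2d(z)$ in $O(n\log n)$ operations.

**Definition 1.** Let $p(z)\ne0$. The *Safeguarded Newton iterate* $S_p(z)$ is $N_p(z)$ if
$$p'(z)\ne0,\qquad |N_p(z)-z|\le2t(z),\qquad |p(N_p(z))|\le2^{-n}|p(z)|.$$
Otherwise it is the point given by Theorem 1 with seed $z$ and $\varepsilon=2^{-n}$. At a root we put $S_p(z)=z$.

**Algorithm 1: Safeguarded Newton Method (SNM)**

> Input: $p$ of degree $n\ge2$, a seed $z$, a tolerance $\varepsilon>0$.
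> While $|p(z)|>\varepsilon$, set $z\leftarrow S_p(z)$.
> Return $z$.

**Theorem 2. (Convergence and Complexity of SNM)** *Let $p$ have degree $n\ge2$, let $z_0\in\mathbb C$, and put $z_{j+1}=S_p(z_j)$. Each iteration costs $O(n\log n)$ operations, and the following hold.*

*(i) $|p(z_j)|\le2^{-nj}|p(z_0)|$. If $|p(z_0)|>\varepsilon$, Algorithm 1 stops within $\lceil n^{-1}\log(|p(z_0)|/\varepsilon)\rceil$ iterations.*

*(ii) The orbit converges to a root $\zeta$, and $|z_j-\zeta|\le2^{3-j}|p(z_0)/a_n|^{1/n}$.*

*(iii) If $\zeta$ is simple, then $z_{j+1}=N_p(z_j)$ for all large $j$.*

Part (iii) does not say when quadratic convergence begins. The next theorem, which uses a different procedure, bounds the cost of high accuracy uniformly over all polynomials and seeds.

**Theorem 3. (Reduction to Arbitrary Accuracy)** *Under the hypotheses of Theorem 1, a point $z_1$ satisfying (2) and $d(z_1)\le\varepsilon\,d(z_0)$ can be computed in*
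$$O\big(n\log n\log\log n+n\log\log(1/\varepsilon)\big)$$
*operations.*

**Remark 1.** If $p$ has a root in the unit disc, the seed $0$ yields a root to within $2^{-b}$ in $O(n\log n\log\log n+n\log b)$ operations.

## 3 Two Examples

**Example 1.** Let $p(z)=z^n-1$ and $z_0=1/4$. Since $A(z)\ge1$, an RNM step from $z\in[1/4,1/2]$ moves to the right by at most $n2^{1-n}/9$. The unmodified RNM orbit therefore needs at least $2^n/n$ steps to pass $1/2$, and until then $|p|\ge1-2^{-n}$. One SNM iteration gives $|p|\le2^{-n}$.

**Example 2.** Let $p(z)=z^{n-1}(z-1)$ and $z_0=1/2$. Then $|p(z_0)|=2^{-n}$, while $p(1+\delta)\ge\delta$ for $\delta>0$. An error bound $\delta$ for the root $1$ can guarantee a reduction by $\varepsilon$ only if $\delta\le2^{-n}\varepsilon$, although no root is nearer to the seed.

## 4 Proof of the Modulus Reduction Theorem

Roots are counted with multiplicity. Write $D(c,r)$ for a closed disc and $\mathbb D=D(0,1)$. *Passing to* $D(c,r)$ means replacing $f(x)$ by $f(c+rx)$. *Projecting* a point on a disc means taking the nearest point of the disc. This does not increase its distance to any point of the disc.

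Let $\|f\|$ be the sum of the moduli of the coefficients of $f$. This norm is submultiplicative and bounds $|f|$ on $\mathbb D$. If $\deg f\le n$, then $\|f(c+rx)\|\le\max(1,|c|+r)^n\|f\|$.

**Definition 2.** Let $0<\lambda\le1/4$. A disc $D(c,r)$ is *$\lambda$-isolated* for $f$ if it contains a root of $f$ and all the roots it contains lie in $D(c,\lambda r)$. These roots form its *cluster*, and their number is the *size* of the cluster.

We use four known facts about nonconstant polynomials of degree at most $n$.

**(F1)** Multiplication, division with remainder, passing to a disc, Fourier transforms of length $2^k=O(n)$, and conversion between a monic polynomial and the power sums of its roots each cost $O(n\log n)$ [2, 17].

**(F2)** (Turán [19].) If $s_k=\sum_{i=1}^m\zeta_i^k$ and $R=\max|\zeta_i|$, then
$$R/5\le\max_{1\le k\le m}|s_k/m|^{1/k}\le R.\tag{3}$$
Apply this after a shift and two root-squaring steps, to the polynomial or its reverse. If $d$ is the largest or the smallest distance from a given point to a root, we obtain $t$ with $d\le t\le2d$ in $O(n\log n)$ operations.

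**(F3)** (Ostrowski [12].) The Newton polygon determines the ordered moduli of the roots within a factor $2n$ either way. So, if $d_1\le d_2\le\cdots$ are the distances from a given point to the roots, numbers $t_k$ with $d_k\le t_k\le4n^2d_k$ can be computed for all $k$ in $O(n\log n)$ operations.

**(F4)** (Pan [14].) If all roots lie in $\mathbb D$, approximations matched one-to-one with them within $\delta$ can be computed in $O(n\log^4n\,\log\log(1/\delta))$ operations. We need this only in Section 5.

Fix a constant $\kappa>0$. Choose $O(1)$ points of $D(c,\rho)$ such that every point of the disc is within $\kappa\rho/2$ of one of them. Keep those at which the estimate (F2) of the smallest distance is at most $\kappa\rho$. We call the result a *root net of accuracy $\kappa\rho$*. Every root in the disc is within $\kappa\rho$ of the net, and every point of the net is within $\kappa\rho$ of a root. The cost is $O(n\log n)$.

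We need five auxiliary lemmas.

**Lemma 1. (Elementary Estimates)** *Let $f\ne0$ have degree at most $n$.*

*(a) For $|c|\le1$ and $r\ge0$,*
$$\|f(c+rx)\|\ge3^{-n}\|f\|\prod_{f(\zeta)=0}\min\{1,\max(r,|c-\zeta|)\}.$$
*For $r=0$ the left side is $|f(c)|$.*

*(b) If $Q$ is monic of degree $k$ with all roots in $D(0,1/2)$, the quotient of $f$ by $Q$ has norm at most $2^k\|f\|$.*

*(c) Let $V$ be the union of the open discs of radius $\delta$ about $\zeta_1,\dots,\zeta_m$, and suppose these are exactly the roots of $f$ in $V$. If a polynomial $g$ satisfies $|f-g|<|f|$ on $\partial V$, then $g$ has exactly $m$ roots in $V$, and they can be matched with the $\zeta_i$ within $2m\delta$. This applies when $f=\prod(x-\zeta_i)$, all $|\zeta_i|\le1/2$, $\delta\le1/2$ and $\|f-g\|<\delta^m$.*

*Proof.* (a) Let $a$ be the leading coefficient and put $t_\zeta=\max(r,|c-\zeta|)$. Jensen's formula gives $\|f(c+rx)\|\ge|a|\prod t_\zeta$. Also $\|f\|\le|a|\prod(1+|\zeta|)\le|a|\prod(2+t_\zeta)$. Finally, $t/(2+t)\ge\min(1,t)/3$.

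(b) The quotient is the polynomial part of $f/Q$. The moduli of the coefficients of $1/Q$, expanded at infinity, sum to at most $2^k$.

(c) Apply Rouché's theorem to each component of $V$, which has diameter at most $2m\delta$. In the special case, $\partial V\subset\mathbb D$ and $|f|\ge\delta^m$ on $\partial V$. ∎

**Lemma 2. (Computing the Factor of a Cluster)** *Let $\deg f\le n$, and let $\mathbb D$ be $\lambda$-isolated with cluster $\zeta_1,\dots,\zeta_m$. Put $F=\prod(x-\zeta_i)$ and $s_k=\sum\zeta_i^k$. Given $\lambda$ and $0<\eta<1$, one can compute $m$, the sums $s_0,\dots,s_n$ within $\eta$, and a monic $\tilde F$ of degree $m$ with $\|\tilde F-F\|<\eta$, in*
$$O\Big(n\log n\,\log\Big(2+\frac{\log(1/\eta)}{n\log(1/\lambda)}\Big)\Big)$$
*operations.*

*Proof.* Put $r=\sqrt\lambda$ and $g(x)=f(rx)=\sum g_ix^i$. For $0\le k<q$, partial fractions give
$$\sigma_k:=\frac{r^k}{q}\sum_{\omega^q=1}\omega^{k+1}\frac{g'(\omega)}{g(\omega)}=\sum_{f(\zeta)=0}\frac{\zeta^k}{1-(\zeta/r)^q}.$$
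A term with $|\zeta|\le r^2$ differs from $\zeta^k$ by at most $2r^q$. A term with $|\zeta|>1$ has modulus at most $2r^q$. Hence
$$|\sigma_k-s_k|\le e:=2n\lambda^{q/2}.\tag{4}$$

Let $q$ be the least power of two with $q>2n$ and $n2^{n+1}e<\eta$. Then $q=O(n+\log(1/\eta)/\log(1/\lambda))$, and $m$ is the integer nearest to $\sigma_0$. Let $\tilde F$ be the monic polynomial of degree $m$ with power sums $\sigma_1,\dots,\sigma_m$. Modulo $x^{m+1}$, its reverse equals the reverse of $F$ multiplied by $\exp\big(\sum_{k=1}^m(s_k-\sigma_k)x^k/k\big)$. Thus
$$\|\tilde F-F\|\le2^m(\exp(me)-1)\le2^{m+1}me<\eta.$$

To evaluate the sums quickly, put $w_j(g,q)=q^{-1}\sum_{\omega^q=1}\omega^j/g(\omega)$ for $0\le j\le2n$. Then $\sigma_k=r^k\sum_i i\,g_iw_{i+k}(g,q)$, which is one convolution. Define $\hat g$ by $\hat g(x^2)=g(x)g(-x)$. Pairing $\omega$ with $-\omega$ gives
$$w_j(g,q)=\sum_{i\equiv j\ (\mathrm{mod}\ 2)}(-1)^ig_i\,w_{(i+j)/2}(\hat g,q/2).$$
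So $q$ can be halved at cost $O(n\log n)$. Once $q\le4n$, two Fourier transforms finish the computation. ∎

The next lemma is the central step. Its lower bound on $|f|$ is what allows an isolated disc of a truncation to be transferred to $f$. Fix the constants
$$r_j=2^{-8j}\quad(1\le j\le16),\qquad\alpha=r_{16}/64,\qquad\tau=\alpha/4,\qquad\theta=\tau^{16}.$$

**Lemma 3. (Isolation by Halving the Degree)** *Let $f\ne0$ have degree at most $n$ and a root in $D(0,1/2)$. In $O(n\log n)$ operations one can find a disc $D(c,r)\subset\mathbb D$ that contains a root, has $r\ge\theta^n$, and satisfies*
$$|f(x)|\ge\tau^{8n}\|f\|\qquad\text{for } r/16\le|x-c|\le r.\tag{5}$$
*In particular, this disc is $1/16$-isolated.*

*Proof.* We use induction on $n$. Compute a root net $S$ of $D(0,3/4)$ of accuracy $\theta/4$, and choose $c_0\in S$ with $|c_0|\le1/2+\theta/4$. Consider the sixteen annuli
$$A_j=\{x:\ r_j/32\le|x-c_0|\le2r_j\}.$$

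*Case 1: some $A_j$ misses $S$.* No root is within $\alpha$ of the annulus $r_j/16\le|x-c_0|\le r_j$. Indeed, such a root would lie in $D(0,3/4)$, and since $\alpha+\theta/4\le r_j/32$, it would produce a point of $S$ in $A_j$. By Lemma 1(a), $|f|\ge(\alpha/3)^n\|f\|$ on that annulus. Return $D(c_0,r_j)$, which contains a root because $c_0\in S$.

*Case 2: each $A_j$ contains a point $c_j\in S$.* For $1\le i<j$ we have $|c_i-c_j|\ge6r_j$. The sixteen discs $D(c_j,\alpha)$ are therefore disjoint, and each contains a root. So $n\ge16$, and one of these discs contains at most $n/16$ roots. For that disc Lemma 1(a) gives
$$\|f(c_j+\theta x)\|\ge(\alpha/3)^n\theta^{n/16}\|f\|\ge\tau^{2n}\|f\|.$$
Choose $s\in\{c_1,\dots,c_{16}\}$ to maximize the norm of $f_1(x)=f(s+\theta x)$. Then $\|f_1\|\ge\tau^{2n}\|f\|$.

Let $g$ consist of the terms of $f_1$ of degree at most $\lfloor n/2\rfloor$. Since $\|f(s+x)\|\le2^n\|f\|$,
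$$\|f_1-g\|\le2^n\theta^{n/2}\|f\|\le\tau^{7n}\|f\|\le\tau^{5n}\|f_1\|.\tag{6}$$
In particular, $\|g\|\ge\|f_1\|/2$. As $s\in S$, the polynomial $f_1$ has a root $y$ with $|y|\le1/4$. By (6), $|g(y)|<12^{-n}\|g\|$. Lemma 1(a) shows that $g$ has a root within $1/4$ of $y$, hence in $D(0,1/2)$.

Apply the lemma to $g$ with degree bound $\lfloor n/2\rfloor$, obtaining $D(c',r')$. On its annulus,
$$|g|\ge\tau^{4n}\|f_1\|/2>2|f_1-g|.$$
By Rouché's theorem $f_1$ has a root in $D(c',r')$. On the same annulus,
$$|f_1|\ge\tau^{4n}\|f_1\|/4\ge\tau^{6n}\|f\|/4\ge\tau^{8n}\|f\|.$$
Return $D(s+\theta c',\theta r')$. It lies in $\mathbb D$, and its radius is at least $\theta^{1+\lfloor n/2\rfloor}\ge\theta^n$.

The cost satisfies $T(n)\le T(\lfloor n/2\rfloor)+O(n\log n)$, so it is $O(n\log n)$. ∎

**Lemma 4. (Halving a Cluster)** *Let $\deg f\le n$, and let $\mathbb D$ be $1/4$-isolated with a cluster of size $m$ and diameter $\Delta>0$. Suppose a disc $D(c,\rho)$ containing the cluster is given, with $\rho\le32\Delta$. In $O(n\log n)$ operations one can find a $1/16$-isolated disc in $\mathbb D$ with at most $m/2$ roots and radius at least $\theta^n\rho/100$.*

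*Proof.* Note that $\rho\le16$. Compute a root net of $D(c,\rho)$ of accuracy $\rho/1000$, and discard its points of modulus greater than $1/2$. The points within $\rho/1000$ of the cluster survive. So the two farthest survivors are at distance at least $\Delta-\rho/500>\rho/50$.

The discs of radius $\rho/100$ about these two points are disjoint and lie in $\mathbb D$. Each has a root within $\rho/1000$ of its center. Pass to each and apply Lemma 3. Count the roots in the two resulting discs by Lemma 2, and keep a disc with the smaller count. ∎

**Lemma 5. (A Small Value of the Factor)** *Let $\deg f\le n$, let $\mathbb D$ be $1/16$-isolated, and let $F$ be the monic factor of its cluster. Given $0<\eta<1$, one can find $y\in\mathbb D$ with $|F(y)|\le\eta$ in $O(n\log n\,\log(2+n^{-1}\log(1/\eta)))$ operations.*

*Proof.* Let $m=\deg F$. By Lemma 2 compute $\tilde F$ with $\|\tilde F-F\|<\min(\eta/2,2^{-n})$. By Lemma 1(c) its roots lie in $\mathbb D$. It suffices to find any point where $|\tilde F|\le\eta/2$, because projecting that point on $\mathbb D$ does not increase $|\tilde F|$.

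Put $g(x)=\tilde F(4x)$. Its roots lie in $D(0,1/4)$, and $\|g\|\le5^m$. Let $c$ be their centroid and $R$ their largest distance from $c$. By (F2) compute $\rho\in[R,2R]$. If $\rho=0$, then $\tilde F(4c)=0$ and we are done.

Otherwise Lemma 4 applies to $g$, since $R$ is at most the diameter of its root set. It gives a disc $D(c',r')$. Write $g(c'+r'x)=F_1(x)G_1(x)$, where $F_1$ is the monic factor of the new cluster. Then $\deg F_1\le m/2$, and $\|G_1\|\le10^m$ by Lemma 1(b). Apply the procedure recursively to $g(c'+r'x)$ with tolerance $\eta/(2\cdot10^m)$. For the point $x\in\mathbb D$ that it returns, $|\tilde F(4c'+4r'x)|\le\eta/2$.

At depth $j$ of the recursion the input has degree at most $2^{1-j}n$, and the tolerance is at least $20^{-2n}\eta$. The work at that depth is
$$O\Big(2^{-j}n\log n\,\big(j+\log(2+n^{-1}\log(1/\eta))\big)\Big).$$
Summing over $j$ proves the bound. ∎

### 4.1 Proof of Theorem 1

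Put $t=t(z_0)$ and $f(x)=p(z_0+2tx)$. The smallest modulus of a root of $f$ lies in $[1/4,1/2]$. Hence
$$\|f\|\le|f(0)|\prod_{f(\zeta)=0}(1+1/|\zeta|)\le5^n|p(z_0)|.\tag{7}$$
Lemma 3 gives a $1/16$-isolated disc $D(c,r)\subset\mathbb D$. Write $f(c+ry)=F(y)G(y)$, with $F$ the monic factor of the cluster. By Lemma 1(b) and (7), $\|G\|\le10^n|p(z_0)|$.

Let $y\in\mathbb D$ be given by Lemma 5 with $\eta=10^{-n}\varepsilon$, and put $z_1=z_0+2t(c+ry)$. Then $|p(z_1)|\le\varepsilon|p(z_0)|$ and $|z_1-z_0|\le2t\le4d(z_0)$. Lemmas 3 and 5 give the cost. ∎

## 5 Proof of the Global Convergence and Accuracy Theorems

### 5.1 Proof of Theorem 2

Both alternatives in Definition 1 cost $O(n\log n)$ and satisfy (2) with $\varepsilon=2^{-n}$. This proves (i).

Since $|p(z)|\ge|a_n|d(z)^n$, we have
$$|z_{j+1}-z_j|\le4d(z_j)\le2^{2-j}|p(z_0)/a_n|^{1/n}.$$
Summation gives convergence and the estimate in (ii). The limit is a root by (i).

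As $z$ tends to a simple root, $|N_p(z)-z|/d(z)\to1$ and $p(N_p(z))/p(z)\to0$. So the Newton iterate is accepted near that root, which proves (iii). ∎

### 5.2 Auxiliary Lemmas for Small Clusters

Let $\zeta_1,\dots,\zeta_m$ be points and $K\ge1$ an integer. Their *covering radius* $h\ge0$ is the least radius for which $K$ closed discs, centered at some of the $\zeta_i$, cover all of them. Centers may repeat.

Given approximations $\xi_i$ with $|\xi_i-\zeta_i|\le e$, we estimate $h$ by the farthest-point rule of Gonzalez [4]. Put $x_1=\xi_1$. For $j\le K$, let $x_{j+1}$ be a point $\xi_i$ farthest from $\{x_1,\dots,x_j\}$. Let $\tilde h$ be the distance from $x_{K+1}$ to $\{x_1,\dots,x_K\}$. This costs $O(Km)$.

The points $x_1,\dots,x_{K+1}$ are pairwise at least $\tilde h$ apart, and the discs of radius $\tilde h$ about the first $K$ of them cover all $\xi_i$. Two of the $K+1$ points approximate points of the same disc in an optimal cover. Therefore
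$$h-2e\le\tilde h\le2h+2e.\tag{8}$$

**Lemma 6. (Centers from Power Sums)** *Let $K$ exceed a suitable absolute constant. Let $\zeta_1,\dots,\zeta_m\in D(0,1/16)$, where $m\le2^K$, have covering radius $h$. Suppose we are given $0<\nu<1$ and numbers $\sigma_k$ within $\nu$ of $\sum\zeta_i^k$ for $0\le k<2K$. Put $\gamma=\max(h,\nu)$. Without knowing $h$, one can compute $w_1,\dots,w_K\in D(0,1/16)$ such that every $\zeta_i$ is within $22\sqrt K\gamma^{1/(2K)}$ of some $w_j$. The cost is $O(K^3\log\log(1/\nu))$.*

*Proof.* Let $c_1,\dots,c_K$ be the centers of an optimal cover. Assign to each $\zeta_i$ a nearest center $c(i)$, and put $v(x)=\prod(x-c_j)$. On polynomials of degree less than $2K$ define linear functionals by $L(x^k)=\sigma_k$ and $L_0(g)=\sum_ig(c(i))$. Since $|\zeta_i^k-c(i)^k|\le h$,
$$|L(g)-L_0(g)|\le(\nu+mh)\|g\|\le2^{K+1}\gamma\|g\|.\tag{9}$$

Compute the monic polynomial $u=\sum u_kx^k$ of degree $K$ that minimizes
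$$E(u)^2=\sum_{j=0}^{K-1}|L(x^ju)|^2+\nu^2\sum_{k=0}^K|u_k|^2.$$
This is a positive definite least-squares problem and costs $O(K^3)$. We have $L_0(x^jv)=0$ and $\|v\|\le(17/16)^K$. So (9) gives $E(u)\le E(v)\le3^K\gamma$ for large $K$. Hence $1\le\|u\|\le4^K/\nu$. Using (9) again,
$$|L_0(gu)|\le4^K\gamma\,\|g\|\,\|u\|\qquad(\deg g<K).\tag{10}$$

Fix a center $a=c(i)$. Let $d$ be the smaller of $1$ and the distance from $a$ to the roots of $u$. We claim that $d\le20\sqrt K\gamma^{1/(2K)}$, and may assume $d>0$.

Divide $[0,d/2]$ into $K$ equal intervals. At most $K-1$ of the distances $|c_j-a|$ are nonzero, so one interval has none of them in its interior. Let $\Gamma$ be the circle about $a$ whose radius is the midpoint of that interval. Then $\Gamma\subset\mathbb D$. On $\Gamma$ we have $|v|\ge(d/(4K))^K$ and, by Lemma 1(a), $|u|\ge(d/6)^K\|u\|$. Define
$$g(x)=\frac1{2\pi i}\oint_\Gamma\frac{v(y)-v(x)}{y-x}\,\frac{dy}{v(y)u(y)}.$$
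This is a polynomial of degree less than $K$. As a polynomial in $x$, the divided difference has norm at most $K\|v\|\le4^K$. Thus $\|g\|\|u\|\le(96K/d^2)^K$.

By Cauchy's formula, $g(c_j)u(c_j)$ is $1$ for $c_j$ inside $\Gamma$ and $0$ for $c_j$ outside. So $L_0(gu)\ge1$. Now (10) gives $d^2\le384K\gamma^{1/K}$, which proves the claim.

The roots of $u$ have modulus at most $\|u\|$. Approximate them within $\nu$ by scaling and (F4), and project the approximations on $D(0,1/16)$. These are the $w_j$. If $20\sqrt K\gamma^{1/(2K)}\ge1$, the conclusion is trivial. Otherwise every $\zeta_i$ is within $h+20\sqrt K\gamma^{1/(2K)}+\nu$ of some $w_j$, as required. ∎

From now on $n_0$ is a sufficiently large absolute constant.

**Lemma 7. (Progress on a Small Cluster)** *Let $\deg f=n\ge n_0$ and $\lambda\le1/16$. Let $\mathbb D$ be $\lambda$-isolated, with a cluster of size $m$ and diameter at least $8\lambda^n$. Suppose that $K=\lfloor(n/m)^{1/8}\rfloor\ge\log^3n$. One can find a disc in $\mathbb D$ that is either*

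*(i) $\lambda$-isolated with at most $m/(K+1)$ roots, or*

*(ii) $\lambda^n$-isolated with at most $m/2$ roots,*

*together with the alternative that applies. The cost is $O(n\log n+n\log\log(1/\lambda)/\log^2n)$.*

*Proof.* Let $h$ be the covering radius of the cluster $\zeta_1,\dots,\zeta_m$. Put
$$\nu=\lambda^n,\qquad\gamma=\max(h,\nu)\le2\lambda,\qquad e=\gamma^{K/2}.$$
Note that $K$ is large, $m\le2^K$ and $K^8m\le n$. The numbers $h$, $\gamma$ and $e$ are used only in the analysis. Steps 1 and 2 compute approximations $\xi_i$ with $|\xi_i-\zeta_i|\le e$, and Step 3 selects the disc.

*Step 1: a first attempt.* By Lemma 2 compute $\tilde F$ with $\|\tilde F-F\|<2^{-n}\le(2^{-K^8})^m$. By (F4) approximate its roots within $2^{-K^8}$. By Lemma 1(c), the results match the $\zeta_i$ within $(2m+1)2^{-K^8}\le2^{-K^7}$. Compute $\tilde h$ for these points.

If $\tilde h\ge2^{-K^6}$, then (8) gives $h\ge2^{-2K^6}$. Thus $e\ge2^{-K^7}$, and we go to Step 3. Otherwise (8) and $\nu\le2^{-K^8}$ give
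$$\gamma\le2^{1-K^6}.\tag{11}$$

*Step 2: a polynomial of lower degree.* Assume (11) and normalize $\|f\|=1$. Compute the power sums within $\nu$ by Lemma 2, and then $W=\{w_1,\dots,w_K\}$ by Lemma 6. Put $\beta=\gamma^{1/(3K)}$. By (11), every $\zeta_i$ is within $\beta$ of $W$, and $3\beta\le\gamma^{1/(4K)}\le1/4$. Compute
$$J=\lceil n/K^3\rceil,\qquad Q=\prod_{j=1}^K(x-w_j)^J,\qquad P=Q+(f\bmod Q).$$
The polynomial $P$ is monic of degree $KJ\le2n/K^2$. If $H$ is the quotient of $f$ by $Q$, then $f-P=Q(H-1)$, and $\|H\|\le2^n$ by Lemma 1(b). In particular $\|P\|\le8^n$, which bounds the moduli of its roots.

Let $U\subset D(0,1/2)$ be the set of points at distance at most $3\beta$ from $W$. Let $V$ be the union of the open discs of radius $\gamma^K$ about the $\zeta_i$. Its closure lies in $U$. On $U$,
$$|f-P|\le(2^n+1)(3\beta)^J\le4^n\gamma^{n/(4K^4)}.$$
On $U\setminus V$, Lemma 1(a) gives
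$$|f|\ge6^{-n}\gamma^{Km}\ge6^{-n}\gamma^{n/K^7}.$$
By (11), $24\gamma^{1/(4K^4)-1/K^7}<1$. Hence $|f-P|<|f|$ on $U\setminus V$. By Lemma 1(c), $P$ has exactly $m$ roots in $U$. They lie in $V$ and match the $\zeta_i$ within $2m\gamma^K$.

Approximate all roots of $P$ within $\nu^K\le\gamma^K$, by scaling and (F4). The approximations to the $m$ roots in $V$ are within $\beta+2\gamma^K<2\beta$ of $W$. All others are at distance greater than $3\beta-\gamma^K>2\beta$ from $W$. Take as $\xi_i$ the $m$ approximations nearest to $W$. After renumbering, their errors are at most $(2m+1)\gamma^K\le e$.

*Step 3: selecting a disc.* Apply the farthest-point rule to the $\xi_i$, and note that $e\le\gamma/4$.

If $\tilde h\ge\nu$, then $\tilde h\ge\gamma/2$ by (8). The $K+1$ discs $D(x_j,\tilde h/3)$ are disjoint. Choose one containing at most $m/(K+1)$ of the $\xi_i$, and put $\lambda'=\lambda$.

If $\tilde h<\nu$, then $\gamma\le2\nu$ by (8). The diameter hypothesis gives $|x_1-x_2|\ge(8\nu-2e)/2>2\nu$. Of the disjoint discs $D(x_1,\nu)$ and $D(x_2,\nu)$, choose one containing at most $m/2$ of the $\xi_i$, and put $\lambda'=\nu$.

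In both cases we have a disc $D(c,2\rho)\subset\mathbb D$ centered at some $\xi_i$, with $\rho\ge\gamma/12$ and $\lambda'\ge\gamma/2$. While some approximation $c'$ satisfies $\lambda'\rho/4<|c'-c|\le\rho$, repeat the following. Put $\rho'=\lambda'\rho/16$. The discs $D(c,2\rho')$ and $D(c',2\rho')$ are disjoint subsets of $D(c,2\rho)$. Replace $D(c,2\rho)$ by one of them containing at most half of its approximations.

This stops after at most $\log m$ repetitions. Since $\gamma\le1/8$, at the end
$$\lambda'\rho/4\ge(\gamma/32)^{2+\log m}\ge\gamma^{6+3\log m}\ge e.$$
Return $D(c,\rho/2)$. It contains the root approximated by $c$. Any root in it has its approximation in $D(c,\rho)$, hence in $D(c,\lambda'\rho/4)$. That root therefore lies in $D(c,\lambda'\rho/2)$. So the disc is $\lambda'$-isolated, and its cluster has the asserted size.

*Cost.* In Steps 1 and 2 we apply (F4) in degree at most $2n/\log^6n$, with a relative accuracy $\delta$ satisfying $\log\log(1/\delta)=O(\log n+\log\log(1/\lambda))$. These calls fit the stated bound, and so does Lemma 6, since $K^3\le n^{3/8}$. Everything else costs $O(n\log n)$, with $Q$ computed by repeated squaring. ∎

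### 5.3 Proof of Theorem 3

We prove the following statement.

$(*)$ *Let $f$ have degree $n\ge1$ and a root in $D(0,1/2)$, and let $0<\delta<1/16$. A point of $\mathbb D$ within $\delta$ of a root in $\mathbb D$ can be found in $O(n\varphi)$ operations, where $b=\log(1/\delta)$ and $\varphi=\log n\log\log n+\log b$.*

To deduce the theorem, apply $(*)$ to the polynomial $f$ of Section 4.1 with $\delta=\varepsilon/(n5^n)$. For the resulting point $x$, put $z_1=z_0+2tx$. Then $|z_1-z_0|\le4d(z_0)$ and $d(z_1)\le4\delta\,d(z_0)\le\varepsilon\,d(z_0)$. Since $|f'|\le n\|f\|$ on $\mathbb D$, (7) gives $|p(z_1)|\le\varepsilon|p(z_0)|$.

We prove $(*)$ by induction on $n$. For $n<n_0$, use Lemma 3 and then Lemma 5 with $\eta=\delta^n$. A point where $|F|\le\delta^n$ is within $\delta$ of the cluster, and the cost is $O(\log b)$.

Let $n\ge n_0$. We construct nested discs in $\mathbb D$, each $\lambda$-isolated for a known $\lambda\le1/16$. Lemma 3 supplies the first. As soon as $\lambda\le\delta$, we return the center. Until then we perform the following round.

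**Start of a round.** Pass to the current disc. By Lemma 2 compute the size $m$ of its cluster, and its centroid within $\lambda^n$. Project this approximation on $D(0,\lambda)$ and call the result $c$. Let $R\le2\lambda$ be the largest distance from $c$ to a root of the cluster. The other roots are farther than $15/16$ from $c$, so (F3) gives $t$ with $R\le t\le4n^2R$.

**Type A.** If $t\le\lambda^{\lfloor n/2\rfloor}/2$, the next disc is $D(c,1/2)$. It is $\lambda^{\lfloor n/2\rfloor}$-isolated.

If this test fails, then $R>\lambda^{\lfloor n/2\rfloor}/(8n^2)\ge16\lambda^n$. The centroid lies in the convex hull of the cluster, so the diameter of the cluster is at least $R-\lambda^n\ge R/2\ge8\lambda^n$. There are then two possibilities.

**Type B.** If $\lfloor(n/m)^{1/8}\rfloor\ge\log^3n$, the next disc is given by Lemma 7.

**Type C.** Otherwise we halve the cluster. Pass to $D(c,1/2)$, where the largest modulus in the cluster is $R'=2R$. The number $\mu=\min(4\lambda,2t)$ is at most $1/4$ and satisfies $R'\le\mu\le4n^2R'$.

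We first sharpen $\mu$ until $\mu\le16R'$. Use (4) with $\mu$ in place of $\lambda$, taking $q$ to be the least power of two that is at least $8m+2\log(2n)$. This gives $\sigma_1,\dots,\sigma_m$ with errors at most $\mu^{4m}$. These sums cost $O(n+m\log n)$: reduce $g$ and $xg'$ modulo $x^q-1$ and take three Fourier transforms. By (3), the number $M=\max_{1\le k\le m}|\sigma_k/m|^{1/k}$ satisfies
$$R'/5-\mu^4\le M\le R'+\mu^4.$$
If $M\ge2\mu^4$, then $M/2\le R'\le8M$. Replace $\mu$ by $\min(\mu,8M)$ and stop. Otherwise $R'\le15\mu^4\le\mu^2$, so replace $\mu$ by $\mu^2$ and repeat. The initial bounds $\mu\le1/4$ and $\mu\le4n^2R'$ allow only $O(\log\log n)$ repetitions.

Now Lemma 4 applies with the disc $D(0,\mu)$. It gives a $1/16$-isolated disc $D(c',r')$ with at most $m/2$ roots and $r'\ge\theta^n\mu/100$. If $m>n/4$ or $\lambda>2^{-n^2}$, this is the next disc, with parameter $1/16$.

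In the remaining case a recursive call recovers most of the isolation. Since $\mu\le4\lambda\le2^{2-n^2}$, we have $r'\ge\mu^2$. By Lemma 2, at cost $O(n\log n)$, compute an approximation $\tilde F$ to the degree $m$ factor with error less than $\mu^{4n}$. By Lemma 1(c), its roots match the cluster within
$$2m\mu^4\le32m\lambda^2r'\le\lambda r'/2.$$
So $\tilde F(c'+r'y/2)$ has a root in $D(0,1/2)$. Apply $(*)$ to this polynomial of degree $m$, with tolerance $\lambda$. We obtain a point $x\in D(c',r'/2)$ within $\lambda r'$ of a root of $f$.

Put $\kappa=\lambda^{1/(2n+2)}\le1/(4n^2)$, and compute the estimates $t_1,\dots,t_n$ of (F3) at $x$. One of the $n+1$ intervals
$$(\kappa^{2j+2}r',\ \kappa^{2j}r'],\qquad0\le j\le n,$$
contains none of them. For this $j$, each root is either within $\kappa^{2j+2}r'$ of $x$ or farther than $\kappa^{2j+1}r'$ from it. A root of the first kind exists, since $\lambda\le\kappa^{2j+2}$. Thus $D(x,\kappa^{2j+1}r')\subset D(c',r')$ is $\kappa$-isolated, and it is the next disc.

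**The number of rounds.** The discs are nested, so $m$ never increases. A round of type C halves $m$ and requires $n/m<(1+\log^3n)^8$. There are therefore $O(\log\log n)$ such rounds. A round of type B with outcome (i) raises $n/m\ge2$ at least to the power $9/8$. There are $O(\log\log n)$ of these as well.

Consider $\Phi=\log\log(1/\lambda)$, which stays between $2$ and $\log b+\log n$. Only rounds of type C can decrease it. At most two of them have $m>n/4$, and each of these decreases it by at most $\log b$. Each other round of type C decreases it by at most $2\log n$. Every round of type A, and every round of type B with outcome (ii), increases it by at least $\log\lfloor n/2\rfloor$. The total number of rounds is therefore
$$O\big(\log\log n+(\log b)/\log n\big).$$

**The cost.** Each round costs $O(n\log n)$, for a total of $O(n\varphi)$, apart from three contributions.

1. There are at most $\log n$ rounds of type B, since each at least halves $m$. The second term in Lemma 7 therefore contributes $O(n\log b)$.
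2. Sharpening $\mu$ costs $O((n+m\log n)\log\log n)$ in a round of type C. The sizes $m$ in these rounds sum to at most $2n$, so the total is $O(n\log n\log\log n)$.
3. The recursive calls have degrees at most $n/4,n/8,\dots$, which sum to at most $n/2$. Their tolerances exceed $\delta$.

Let $Cn\varphi$ bound all the nonrecursive work, including the case $n<n_0$. Since $\varphi$ is nondecreasing in $n$ and $b$, induction bounds the total by $Cn\varphi+2C(n/2)\varphi=2Cn\varphi$. This proves $(*)$ and Theorem 3. ∎

## 6 Further Algorithmic Considerations

### 6.1 Constants and Precision

The constants were chosen to shorten the proofs. The root net in Lemma 3 has a bounded but enormous size, so the safeguard is not practical as written. RNM retains the advantage of a short closed formula. We have also not analyzed rounding errors, and we claim no improvement in bit complexity.

### 6.2 The Cost of Fourier Transforms

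Our bounds, like the earlier ones quoted, charge $O(n\log n)$ for a Fourier transform. A recent preprint [11] gives an exact transform that is faster by a factor $(\log n)^{10^{-13}}$. We do not use it. Dividing the bound of [13] by that factor would leave it asymptotically larger than our bounds for modulus reduction.

## Concluding Remarks

In exact arithmetic, the order of work needed to compute the Taylor coefficients at a seed suffices to reduce the modulus by $2^{-n}$, for every polynomial and every seed. Beyond an initial $O(n\log n\log\log n)$ operations, each doubling of the number of correct digits adds only $O(n)$ to the worst-case bound, even with multiple or clustered roots. We do not know whether the factor $\log\log n$ is needed with ordinary Fourier transforms, or whether the modulus can always be halved in $O(n)$ operations.

## References

[1] Bini, D. A., Fiorentino, G., Gemignani, L. and Meini, B. (2003). Effective fast algorithms for polynomial spectral factorization. *Numer. Algorithms* 34: 217–227.

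[2] Bini, D. and Pan, V. Y. (1994). *Polynomial and Matrix Computations, Vol. 1*. Boston: Birkhäuser.

[3] Delves, L. M. and Lyness, J. N. (1967). A numerical method for locating the zeros of an analytic function. *Math. Comp.* 21: 543–560.

[4] Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38: 293–306.

[5] Kalantari, B. (2020). A globally convergent Newton method for polynomials. Preprint.

[6] Kim, M.-H., Martens, M. and Sutherland, S. (2018). Geometry of polynomials and root-finding via path-lifting. *Nonlinearity* 31: 414–457.

[7] Kneser, M. (1981). Ergänzung zu einer Arbeit von Hellmuth Kneser über den Fundamentalsatz der Algebra. *Math. Z.* 177: 285–287.

[8] Kravanja, P., Sakurai, T. and Van Barel, M. (1999). On locating clusters of zeros of analytic functions. *BIT* 39: 646–682.

[9] Moroz, G. (2021). New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. arXiv:2106.02505.

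[10] Neff, C. A. and Reif, J. H. (1996). An efficient algorithm for the complex roots problem. *J. Complexity* 12: 81–115.

[11] OpenAI (2026). An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math.

[12] Ostrowski, A. (1940). Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent. *Acta Math.* 72: 99–257.

[13] Pan, V. Y. (1987). Sequential and parallel complexity of approximate evaluation of polynomial zeros. *Comput. Math. Appl.* 14: 591–622.

[14] Pan, V. Y. (2002). Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.* 33: 701–733.

[15] Pan, V. Y. and Tsigaridas, E. P. (2015). Accelerated approximation of the complex roots and factors of a univariate polynomial. arXiv:1501.05392.

[16] Renegar, J. (1987). On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity* 3: 90–113.

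[17] Schönhage, A. (1982). The fundamental theorem of algebra in terms of computational complexity. Technical report, Universität Tübingen.

[18] Shub, M. and Smale, S. (1986). Computational complexity: on the geometry of polynomials and a theory of cost: II. *SIAM J. Comput.* 15: 145–161.

[19] Turán, P. (1975). Power sum method and the approximative solution of algebraic equations. *Math. Comp.* 29: 311–318.
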